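# Choosing the Prior in Finite-Armed Structured Bandits: An Integral Test for Thompson Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a $K$-armed bandit with sub-Gaussian rewards whose means are known functions of a hidden parameter $\theta\in\Theta$. We ask whether one prior on $\Theta$ can make Thompson sampling perform well at every parameter and every horizon.

For exact posterior sampling, the answer is an integral test. Let $f$ be nondecreasing and subpolynomial. If $\sum_t 1/(tf(t))<\infty$, every model that meets a weak compactness condition has a prior with regret $O(f(T))$ at every $\theta$. This covers Gaussian rewards with arbitrary mean functions. If the series diverges, no prior of full support achieves this on a certain two-armed Gaussian problem with Lipschitz means on $[0,1]$. Thus $\log T(\log\log T)^{1.01}$ can be guaranteed, while $\log T$ and $\log T\log\log T$ cannot.

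A vanishing amount of tempering removes the obstruction. For arbitrary mean functions, we construct a prior under which tempered sampling pulls every non-competitive arm $O(1)$ times in expectation. Asymptotically, it pulls every other sub-optimal arm at no more than the Gaussian Lai–Robbins rate.

## 1 Introduction

In a multi-armed bandit problem [1], a player repeatedly pulls one of $K$ arms and tries to earn nearly as much as the best arm would give. In a *structured* bandit, the mean rewards are known functions $\mu_1(\theta),\dots,\mu_K(\theta)$ of one unknown parameter. Pricing is a typical case: sales at one price carry information about demand, and hence about every other price.

Gupta, Joshi and Yağan [2] isolate one benefit of such structure. An arm is *non-competitive* if precise knowledge of the optimal arm's mean rules it out, and their UCB-C algorithm pulls such arms $O(1)$ times. A main aim of their design is to bring Thompson sampling [3] to this setting. Their TS-C algorithm prunes arms and then samples each remaining mean independently, so its sampling step ignores the structure.

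The Bayesian method would instead put a prior on $\Theta$, draw $\theta$ from the posterior, and pull the best arm for that draw. Lattimore and Munos [4] left open how to do this for a general structure, one difficulty being the choice of prior. We study that choice. Is there a prior on $\Theta$, fixed for all horizons, that gives small regret at *every* parameter?

**Main Contributions.**

1) We show that such a prior exists under a weak compactness condition on the observation laws (Assumption 1). For any nondecreasing $f$ with $\sum_t1/(tf(t))<\infty$, some prior gives exact Thompson sampling regret $O(f(T))$ everywhere. No continuity or finite dimension is needed.

2) We show that the condition on $f$ is sharp among subpolynomial rates. On one two-armed Gaussian problem with a scalar parameter and Lipschitz means, every prior of full support misses every such rate whose series diverges. In particular, none gives logarithmic regret everywhere. A variant with a side observation defeats all priors.

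3) We construct an explicit prior from arbitrary mean functions. With a slightly tempered Gaussian likelihood, it gives regret $(C-1)\,O(\log T)+O(1)$, where $C$ is the number of competitive arms. As in [2], the rewards need only be sub-Gaussian. The algorithm uses neither confidence sets nor pruning.

## 2 Problem Formulation

### 2.1 System Model

There are $K\ge2$ arms, an arbitrary set $\Theta$, and known functions $\mu_k:\Theta\to\mathbb R$. In round $t$ the player pulls arm $k_t$. Under parameter $\theta$, the rewards of arm $k$ are i.i.d. with mean $\mu_k(\theta)$, independent of the other arms, and sub-Gaussian with known variance proxy $\sigma^2$.

Let $a(\theta)$ be the smallest index that maximizes $\mu_k(\theta)$. The true parameter is $\theta^*$, and the gap of arm $k$ is $\Delta_k=\max_j\mu_j(\theta^*)-\mu_k(\theta^*)$. After $t$ rounds, arm $k$ has $n_k(t)$ pulls and empirical mean $\hat\mu_k(t)$. The expected regret is
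$$\mathrm{Reg}(T)=\sum_k\Delta_k\,\mathbb E_{\theta^*}[n_k(T)].$$
A policy is *uniformly good* if $\mathrm{Reg}(T)=o(T^b)$ for every $b>0$ and every $\theta^*$. A *rate* is a nondecreasing function $f:\mathbb N\to[1,\infty)$. It is *subpolynomial* if $f(T)=T^{o(1)}$.

Exact posterior sampling also needs a likelihood. For that algorithm, a pull returns an observation with known law $P_{\theta,k}$, and the reward is a known function of it. Usually the observation is just the reward. Put $d(\theta,\theta')=\max_k\mathrm{TV}(P_{\theta,k},P_{\theta',k})$.

**Assumption 1.** *The laws $P_{\theta,k}$ have densities with respect to a common $\sigma$-finite measure, and $\Theta$ is a countable union of sets that are totally bounded under $d$.*

This holds for Gaussian rewards of known variance and for Bernoulli rewards, whatever the mean functions. It also holds for any family of Hölder continuous reward densities on $[0,1]$. Our tempered algorithm does not need it.

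### 2.2 Connections with Previously Studied Algorithms

**Algorithms for general structures [2, 4–7].** UCB-S [4] and UCB-C [2] use confidence sets, and [5] proves the guarantee of UCB-C for TS-C. The algorithms of [6, 7] follow the allocation in the asymptotic lower bound, under continuity assumptions or for finite $\Theta$. None of these samples from a posterior on $\Theta$.

**Exact posterior sampling [8–10].** Gopalan, Mannor and Mansour [8] prove a high-probability logarithmic bound for a finite prior with an atom at $\theta^*$. Liu and Li [9] determine how worst-case regret depends on that atom for two arms and two models. An uncountable $\Theta$ cannot have an atom at every parameter. Honda and Takemura [10] show that optimality depends on the prior for independent Gaussian arms of unknown variance. In their model a good prior exists.

**Modified posteriors [11–14].** Zhang [11] shows that a uniform prior can under-explore, and obtains $\sqrt T$-type bounds by adding an optimism term. Tempered posteriors are analyzed in [12, 13] for classical and generalized linear bandits.

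The result closest to our Theorem 3 is Wang's MINTS [14], which samples arms by profile likelihood. For arbitrary mean constraints, it satisfies the Lai–Robbins bound almost surely, with a sharper constant in the unimodal case. Expected regret under general constraints is left open there. We use a prior on $\Theta$ and bound expectations. The difference matters, because rare histories can dominate expected regret.

**Bayesian regret [15, 16].** These works bound regret averaged over the prior. Lemma 3 follows the argument of Russo and Van Roy [15]. We pass from averages to individual parameters with the fixed-point map of Nash [17].

### 2.3 Intuitions for choosing a prior

This subsection is informal. Under exact posterior sampling, the true and sampled parameters play symmetric roles. Weighted by the prior, $\theta$ is mistaken for $\theta'$ exactly as often as $\theta'$ is mistaken for $\theta$.

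Suppose that $\theta'$ has positive prior mass and must explore about $\log T$ times. If it does so by sampling parameters from a set $U$, the members of $U$ suffer average regret of order $\log T/\pi(U)$. A structure can force $U$ to change each time $\log T$ doubles. The masses of these sets must be summable, which leads to the integral test. Tempering breaks the symmetry.

A second difficulty remains after tempering. Suppose that a sub-optimal arm has constant mean on a region where it is best, and the same mean at $\theta^*$. Pulling it never counts against that region. Meanwhile, the neighbourhood of $\theta^*$ that fits the data keeps shrinking, so the posterior drifts toward the wrong region. To prevent this, our prior gives every small neighbourhood a share of the mass of its rivals.

## 3 Proposed Algorithms: TS($\pi$) and TS-M

### 3.1 Competitive and Non-Competitive Arms

For a sub-optimal arm $k$ and $\epsilon>0$, let
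$$\Gamma_k(\epsilon)=\inf\big\{\mu_k(\theta)-\mu_k(\theta^*):\ a(\theta)=k,\ |\mu_j(\theta)-\mu_j(\theta^*)|<\epsilon\text{ for some optimal arm }j\big\},$$
with $\inf\emptyset=\infty$. Then $\Gamma_k(\epsilon)\ge\Delta_k-\epsilon$, so $\Gamma_k:=\lim_{\epsilon\downarrow0}\Gamma_k(\epsilon)\ge\Delta_k$.

**Definition 1 (Non-competitive arm).** *A sub-optimal arm $k$ is non-competitive if $\Gamma_k(\epsilon)=\infty$ for some $\epsilon>0$. All other arms are competitive, and $C$ is their number.*

When the optimal arm is unique, every arm that is non-competitive in the sense of [2] is non-competitive here.

### 3.2 Components of the Algorithms

**Algorithm 1: TS($\pi$), exact Thompson sampling.** In round $t$, draw $\theta_t$ from the posterior under prior $\pi$ and pull $a(\theta_t)$. If the history has zero marginal likelihood, pull arm 1.

**Constructing the multi-scale prior.** For a level $i\in\{0,1,\dots\}^K$ and a position $z\in\mathbb Z^K$, define the cell
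$$(i,z)=\{\theta:\lfloor2^{i_k}\mu_k(\theta)/\sigma\rfloor=z_k\text{ for all }k\}.$$
Fix a representative of each nonempty cell. A *jump* from $\theta$ has three steps.

1. Independently for each $k$, draw $i_k\ge0$ with probability proportional to $(1+i_k)^{-2}$, and $v_k\in\mathbb Z$ with probability proportional to $(1+|v_k|)^{-2}$.
2. Find the cell $(i,z)$ that contains $\theta$.
3. Move to the representative of $(i,z+v)$. If that cell is empty, stay at $\theta$.

Start at any point of $\Theta$, and keep jumping until a fair coin, tossed before each jump, shows heads. The *multi-scale prior* is the law of the final point. It lives on a countable set, so $\Theta$ needs no topology.

This prior is related in spirit to doubling measures [18], but it must handle boxes of every aspect ratio. Slowly decaying weights across scales are familiar from Robbins's mixtures [19].

**Algorithm 2: TS-M.** Let $\pi$ be the multi-scale prior. Fix a positive nondecreasing sequence $\eta_t$ with $\eta_t\le1-(\log t)^{-1/4}$ for all large $t$. Pull each arm once. For $t\ge K$, draw $\theta_{t+1}$ from
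$$\pi_t(\theta)\ \propto\ \pi(\theta)\exp\Big(-\frac{\eta_t}{2\sigma^2}\sum_kn_k(t)\big(\mu_k(\theta)-\hat\mu_k(t)\big)^2\Big)$$
and pull $a(\theta_{t+1})$.

Write $\eta=\lim_t\eta_t$. Any constant in $(0,1)$ is an allowed schedule. So is $\eta_t=\max\{1/2,\,1-(\log t)^{-1/4}\}$, for which $\eta=1$.

## 4 Regret Analysis and Bounds

All proofs are in the supplementary material. We begin with exact sampling.

**Theorem 1 (A good prior exists).** *Suppose Assumption 1 holds, and let $f$ be a rate with $\sum_t1/(tf(t))<\infty$. There is a prior $\pi$ on a countable subset of $\Theta$ such that TS($\pi$) satisfies*
$$\mathbb E_{\theta^*}\#\{t\le T:\Delta_{k_t}\ge\delta\}\le c_f\,Kf(T)\,\frac{\sigma^2}{\delta^2}\log^2\frac{e\sigma}{\delta}\tag{1}$$
*for every $\theta^*\in\Theta$, every $\delta\in(0,\sigma]$ and all $T\ge t_0(\theta^*)$. The constant $c_f$ depends only on $f$. In particular, $\mathrm{Reg}(T)=O(f(T))$ at every $\theta^*$.*

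*The prior can be required to give positive mass to every point of a given countable set. If $\Theta$ is totally bounded, we may take $t_0=2$, and then*
$$\mathrm{Reg}(T)\le c_f'\Big(\sigma\sqrt{KTf(T)}\,\log T+Kf(T)\max_k\Delta_k\Big)\quad\text{for all }\theta^*\text{ and }T\ge2.\tag{2}$$

The next result shows that convergence of the series is necessary.

**Theorem 2 (Lower bound).** *Let $f$ be a subpolynomial rate with $\sum_t1/(tf(t))=\infty$.*

*(a) There are Lipschitz functions $\mu_1,\mu_2:[0,1]\to\mathbb R$, not depending on $f$, with the following property. With $\mathcal N(\mu_k(\theta),1)$ rewards, for every prior $\pi$ of full support there is a $\theta^*$ at which TS($\pi$) has*
$$\limsup_{T\to\infty}\frac{\mathrm{Reg}(T)}{f(T)}=\infty.$$
*If TS($\pi$) is uniformly good, $\theta^*$ can be chosen so that $C=1$.*

*(b) There is a two-armed model with a side observation, satisfying Assumption 1, in which the same conclusions hold for every prior.*

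**Corollary 1 (Integral test).** *For a subpolynomial rate $f$, the following are equivalent.*

1. *Every model satisfying Assumption 1 has a prior under which exact Thompson sampling has regret $O(f(T))$ at every parameter.*
2. *Every two-armed unit-variance Gaussian model with Lipschitz means on $[0,1]$ has such a prior of full support.*
3. *$\sum_t1/(tf(t))<\infty$.*

So exact posterior sampling can have super-logarithmic regret at parameters where UCB-C has bounded regret. Slight tempering removes this gap.

**Theorem 3 (Regret of TS-M).** *For arbitrary mean functions, arbitrary sub-Gaussian rewards with variance proxy $\sigma^2$, and every $\theta^*\in\Theta$, TS-M satisfies*
$$\limsup_{T\to\infty}\frac{\mathbb E[n_k(T)]}{\log T}\le\frac{2\sigma^2}{\eta\,\Gamma_k^2}\le\frac{2\sigma^2}{\eta\,\Delta_k^2}$$
*for every sub-optimal arm $k$. If $k$ is non-competitive, then $\sup_T\mathbb E[n_k(T)]<\infty$. Hence*
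$$\mathrm{Reg}(T)=(C-1)\,O(\log T)+O(1).$$

**Comparison with UCB-C.** For a competitive arm, the coefficient of $\log T$ in [2] is $8\alpha\sigma^2/\Delta_k^2$ with $\alpha>3$. With $\eta=1$, TS-M replaces it by $2\sigma^2/\Gamma_k^2$, so structure can also reduce the cost of competitive arms. Unlike the bound in [2], ours is asymptotic.

**Remark 1 (Optimality for two arms).** *Let $K=2$ and $\eta=1$, with Gaussian rewards of variance $\sigma^2$. Suppose that the set of mean vectors is closed and contains no ties. If $\Gamma_k<\infty$, some parameter keeps the optimal arm's mean, raises arm $k$ by $\Gamma_k$, and makes $k$ strictly best. The argument of [1] then shows that no uniformly good policy improves on the coefficient in Theorem 3.*

## 5 Concluding Remarks

The integral test identifies the subpolynomial rates that a well-chosen prior can guarantee for exact Thompson sampling under Assumption 1. Logarithmic regret lies just outside this range. A multi-scale prior with vanishing tempering recovers it, together with bounded pulls of non-competitive arms.

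The results have three limits. The prior in Theorem 1 comes from a fixed-point theorem, and we make no claim of computational efficiency for either algorithm. Our lower-order terms for TS-M grow quickly with $K$. Finally, we do not know whether every compact Gaussian structure admits logarithmic regret under some prior *without* full support.

---

# SUPPLEMENTARY MATERIAL

We view the observations of each arm as an i.i.d. sequence drawn in advance. Put $T_m=2^{2^m}$ for $m\ge0$.

**Fact 1 (Condensation).** *For a rate $f$, the series $\sum_t1/(tf(t))$ converges if and only if $\sum_m2^m/f(T_m)$ does.*

Indeed, $\sum_{T_{m-1}<t\le T_m}1/t$ is of order $2^m$, and $f$ is monotone.

## A Lower bound

### A.1 The structure

Enumerate the rationals in $(0,1)$ as $q_1,q_2,\dots$. Let $\varphi(r)=0$ for $r\le0$, and $\varphi(r)=(1+\log(1/r))^{-1/2}$ for $0<r\le1$. Define
$$g(x)=3-\sum_{i\ge1}2^{-i}\varphi(x-q_i),\qquad x\in[0,1].$$
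This function is continuous and nonincreasing, with values in $[2,3]$ and $g(0)=3$.

The set of mean vectors $(\mu_1,\mu_2)$ is the union of:

- the curve $H=\{(g(x),x):0\le x\le1\}$;
- the segments $\{(y,0):-1\le y\le3\}$ and $\{(-1,x):0\le x\le1\}$;
- the teeth $F_i=\{(y,q_i):-1-2^{-i}\le y<-1\}$, for $i\ge1$.

Traverse $H$ and the two segments, going out and back along each tooth. This path has finite length, because $g$ is monotone and the lengths of the teeth are summable. Parametrizing it at constant speed gives Lipschitz functions on $[0,1]$. From now on we identify a parameter with its mean vector.

Each tooth is relatively open in this set, so a prior of full support has $\pi(F_i)>0$ for all $i$. Arm 2 is best on every tooth. On $H$, arm 1 is best with gap at least 1. There $C=1$, since $\mu_1>3/2$ forces $\mu_1>\mu_2$.

### A.2 Two lemmas

Let $h$ be the history of arms and observations before round $t$. Let $L(\theta)$ be its likelihood, and put $Z_U=\int_UL\,d\pi$. The law of $h$ under $\theta$ is $L(\theta)\,\lambda(dh)$. The measure $\lambda$ includes the policy's action probabilities and does not depend on $\theta$.

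**Lemma 1 (Symmetry).** *For measurable sets $F,U\subseteq\Theta$ and an event $G$ determined by $h$,*
$$\int_F\Pr\nolimits_\theta(\theta_t\in U,G)\,d\pi(\theta)=\int_G\frac{Z_FZ_U}{Z_\Theta}\,d\lambda=\int_U\Pr\nolimits_\theta(\theta_t\in F,G)\,d\pi(\theta).$$

*Proof.* Given $h$, the sample lies in $U$ with probability $Z_U/Z_\Theta$. Integrating over $h$ and $\theta\in F$ gives the first equality. The second follows by exchanging $F$ and $U$. □

Fix $i$, and write $q=q_i$ and $F=F_i$. With all statistics evaluated after round $t-1$, define
$$G_t=\big\{n_2\ge t/2,\quad n_1\ge c_0\log t,\quad\hat\mu_1\le0,\quad n_2(\hat\mu_2-q)^2\le4\log\log t\big\},$$
where $c_0=1/30$.

**Lemma 2.** *If TS($\pi$) is uniformly good, then under each $\theta'\in F$, almost surely $G_t$ holds for all large $t$.*

*Proof.* At every parameter, the expected number of sub-optimal pulls is $O(T^{1/4})$. Markov's inequality and Borel–Cantelli give $n_1(T)<T/8$ for all large dyadic $T$, almost surely under $\theta'$. This implies the first condition.

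For the second, we use the change of measure of [1]. The parameter $\theta''=(g(q),q)$ differs from $\theta'$ only on arm 1, and by at most 5. Let $\Lambda_T$ be the log-likelihood ratio of $\theta'$ to $\theta''$ after $T$ rounds. Then
$$\Pr\nolimits_{\theta'}\big(n_1(T)\le T/2,\ \Lambda_T\le\tfrac12\log T\big)\le\sqrt T\,\Pr\nolimits_{\theta''}\big(n_2(T)\ge T/2\big)=O(T^{-1/4}).$$
Hence $\Lambda_T>\frac12\log T$ for all large dyadic $T$, almost surely.

Now $\Lambda_T$ is the sum of the first $n_1(T)$ terms of an i.i.d. sequence with mean at most $25/2$. By the strong law, $\Lambda_T\le13\,n_1(T)+O(1)$ almost surely. Since $n_1$ is nondecreasing, the second condition follows.

The last two conditions follow from the strong law and the law of the iterated logarithm. □

### A.3 Proof of Theorem 2

**Part (a).** If TS($\pi$) is not uniformly good, the claim holds because $f$ is subpolynomial. So assume that it is uniformly good. Suppose, for a contradiction, that its regret is $O(f(T))$ at every point of $H$.

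*Step 1: a uniform constant on an interval.* For each $T$, the map $x\mapsto\mathbb E_{(g(x),x)}[n_2(T)]$ is continuous. The sets
$$\{x:\mathbb E_{(g(x),x)}[n_2(T)]\le Mf(T)\text{ for all }T\},\qquad M=1,2,\dots,$$
are therefore closed, and they cover $[0,1]$. By Baire's theorem, one of them contains an open interval $J$. Fix that $M$, a rational $q=q_i\in J$, and the tooth $F=F_i$.

*Step 2: accounting for the pulls of arm 1.* Put $r_m=1/T_m$. Take $m$ large and $T_{m-1}<t\le T_m$, so that $t^{-1/4}<r_{m-3}$. Every parameter that selects arm 1 lies in one of three sets:
$$
\begin{aligned}
V_t&=\{\theta:|\mu_2(\theta)-q|\ge t^{-1/4}\},\\
U_m&=\{(g(x),x):q+r_{m+1}<x<q+r_{m-3}\},\\
W_m&=\{(g(x),x):x\le q+r_{m+1}\}.
\end{aligned}
$$
We bound the contribution of each.

For $\theta\in V_t$, the event $G_t$ requires $|\hat\mu_2-\mu_2(\theta)|\ge t^{-1/4}/2$ with $n_2\ge t/2$. Lemma 1 and a union bound over $n_2$ give
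$$\int_F\Pr\nolimits_{\theta'}(\theta_t\in V_t,G_t)\,d\pi\le2te^{-\sqrt t/16}.\tag{3}$$

For large $m$, every point of $U_m$ has $x\in J$. A sample in $F$ is a pull of arm 2, so Lemma 1 gives
$$\sum_{t\le T_m}\int_F\Pr\nolimits_{\theta'}(\theta_t\in U_m)\,d\pi\le\pi(U_m)\,Mf(T_m).\tag{4}$$
Each point belongs to at most four of the sets $U_m$. Thus $\sum_m\pi(U_m)\le4$.

For $W_m$, we compare with the single parameter $\theta^{(m)}=(g_m,q+r_m)$, where $g_m=g(q+r_m)$. If $\theta=(g(x),x)\in W_m$, then
$$g(x)-g_m\ge2^{-i}\big(\varphi(r_m)-\varphi(r_{m+1})\big)\ge c_12^{-m/2},$$
with $c_1>0$ independent of $m$. On $G_t$, arm 1 contributes to $\log(L(\theta)/L(\theta^{(m)}))$ the amount
$$-n_1\big(g(x)-g_m\big)\Big(\frac{g(x)+g_m}2-\hat\mu_1\Big)\le-c_22^{m/2}.$$
Here $c_2>0$, because $n_1\ge c_02^{m-1}\log2$ and the last factor is at least 2. Arm 2 contributes at most
$$\tfrac12n_2(\hat\mu_2-q-r_m)^2\le n_2(\hat\mu_2-q)^2+n_2r_m^2\le4m+1.$$

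So on $G_t$ we have $Z_{W_m}\le\delta_mL(\theta^{(m)})$, where $\delta_m=\exp(4m+1-c_22^{m/2})$ is summable. The middle expression in Lemma 1 now gives
$$\sum_{T_{m-1}<t\le T_m}\int_F\Pr\nolimits_{\theta'}(\theta_t\in W_m,G_t)\,d\pi\le\delta_m\sum_{t\le T_m}\Pr\nolimits_{\theta^{(m)}}(\theta_t\in F)\le\delta_mMf(T_m).\tag{5}$$

*Step 3: the contradiction.* Combining (3)–(5),
$$\int_F\mathbb E_{\theta'}\Big[\sum_m\frac1{f(T_m)}\sum_{T_{m-1}<t\le T_m}\mathbb 1\{k_t=1,\ G_t\}\Big]d\pi<\infty.$$
Since $\pi(F)>0$, the expectation is finite for some $\theta'\in F$. By Lemma 2, almost surely under this $\theta'$,
$$\sum_m\frac{n_1(T_m)-n_1(T_{m-1})}{f(T_m)}<\infty.\tag{6}$$

Lemma 2 also gives $n_1(T_m)\ge c_32^m$ for all large $m$, with $c_3>0$. The weights $1/f(T_m)$ are nonincreasing. Summation by parts therefore bounds the partial sums in (6) below by those of $\sum_mc_32^{m-1}/f(T_m)$, up to a finite additive term. That series diverges by Fact 1, contradicting (6).

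**Part (b).** Keep $H$, and replace the rest of the structure by the points $\tau_i=(-1,q_i)$. A pull of arm 1 now also reveals an independent label. Under $\tau_i$ the label is always $i$. Under every point of $H$, it equals $i$ with probability $2^{-i}$. Assumption 1 holds.

If $\pi(H)=0$, arm 1 is never pulled, and regret is linear on $H$. Suppose that $\pi(H)>0$ and $\pi(\tau_i)=0$. Under $\tau_i$, the first pull is arm 1 with positive probability. Its label then confines the posterior to $H$ forever, so regret is linear at $\tau_i$.

A uniformly good TS($\pi$) must therefore have $\pi(\tau_i)>0$ for all $i$. The proof of (a) now applies with $F_i=\{\tau_i\}$. Labels cancel in likelihood ratios within $H$. In Lemma 2, the mean increment of $\Lambda_T$ increases by $i\log2$, which only changes $c_0$. □

## B Proofs for TS($\pi$)

**Lemma 3 (Average bound).** *For every prior $\pi$ on a countable set, every $\delta>0$ and every $T\ge2$,*
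$$\sum_\theta\pi(\theta)\,\mathbb E_\theta\#\{t\le T:\Delta_{k_t}(\theta)\ge\delta\}\le4K+2Kn_0,\qquad n_0=\Big\lceil\frac{64\sigma^2\log T}{\delta^2}\Big\rceil.$$
*Here $\Delta_k(\theta)$ is the gap under $\theta$.*

*Proof.* Draw the true parameter $\theta$ from $\pi$. Given the history before round $t$, both $\theta$ and $\theta_t$ have the posterior law.

Say that a parameter *fits* if its mean is within less than $\delta/4$ of $\hat\mu_k$ on every arm with $n_k\ge n_0$. By a union bound, $\theta$ fails to fit with probability at most $2KTe^{-n_0\delta^2/(32\sigma^2)}\le2K/T$. The same therefore holds for $\theta_t$.

Suppose that both fit, and that both $a(\theta)$ and $k_t=a(\theta_t)$ have at least $n_0$ pulls. Then
$$\mu_{a(\theta)}(\theta)<\mu_{a(\theta)}(\theta_t)+\delta/2\le\mu_{k_t}(\theta_t)+\delta/2<\mu_{k_t}(\theta)+\delta.$$
Since $a(\theta)$ and $k_t$ have the same conditional law,
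$$\Pr(\Delta_{k_t}(\theta)\ge\delta)\le4K/T+2\Pr\big(n_{k_t}(t-1)<n_0\big).$$
The last event occurs in at most $Kn_0$ rounds. Summing over $t$ proves the claim. □

The next lemma converts countably many average bounds into pointwise bounds for one prior. It uses the Schauder–Tychonoff theorem: a continuous self-map of a nonempty compact convex subset of a Hausdorff locally convex space has a fixed point.

**Lemma 4 (Transfer).** *Let $S\subseteq\Theta$ be countable. For each $i$ in a countable index set, fix a finite nonempty set $S_i\subseteq S$ and a finite nonnegative loss. The loss may depend on $\theta$ and on the arms pulled up to a finite horizon. Let $R_i(\pi,\theta)$ be its expectation under $\theta$ when TS($\pi$) is used. Suppose that*
$$\sum_\theta\pi(\theta)R_i(\pi,\theta)\le B_i\quad\text{for every prior }\pi\text{ on }S.$$
*For any positive weights $w_i$ that sum to 1, there is a prior $\pi$, positive on all of $S$, such that*
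$$R_i(\pi,\theta)\le2B_i/w_i\quad\text{for every }i\text{ and }\theta\in S_i.$$

*Proof.* Fix a prior $\pi^0$ that is positive on $S$. Let $\nu=(\nu_i)$ range over the product of the probability simplices on the sets $S_i$. This product is compact, convex and metrizable. The map
$$\nu\mapsto\pi^\nu=\tfrac12\pi^0+\tfrac12\sum_iw_i\nu_i$$
is continuous into $\ell^1(S)$.

We first check that $R_i(\pi^\nu,\theta)$ is continuous in $\nu$ for $\theta\in S$. It is a finite sum over arm sequences. Each term is the loss times the expectation of a product of posterior probabilities, with observations drawn under $\theta$ along that sequence.

Each posterior probability is a ratio of two likelihood mixtures. When the prior converges in $\ell^1$, both mixtures converge in $L^1$ of the dominating measure, and hence in probability. The denominator is at least $\frac12\pi^0(\theta)L(\theta)$, which is almost surely positive. Bounded convergence gives continuity.

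Now define Nash's map by
$$e_i(\theta)=\Big(R_i(\pi^\nu,\theta)-\sum_{\theta'\in S_i}\nu_i(\theta')R_i(\pi^\nu,\theta')\Big)_+,\qquad\nu_i'(\theta)=\frac{\nu_i(\theta)+e_i(\theta)}{1+\sum_{\theta'\in S_i}e_i(\theta')}.$$
It is continuous, so it has a fixed point. There, $e_i(\theta)=\nu_i(\theta)\sum_{\theta'}e_i(\theta')$. If this sum were positive, every point in the support of $\nu_i$ would have $R_i$ strictly above its $\nu_i$-average, which is impossible.

Hence $e_i=0$. Since $\pi^\nu\ge w_i\nu_i/2$ and $R_i\ge0$,
$$\max_{\theta\in S_i}R_i(\pi^\nu,\theta)=\sum_\theta\nu_i(\theta)R_i(\pi^\nu,\theta)\le\frac2{w_i}\sum_\theta\pi^\nu(\theta)R_i(\pi^\nu,\theta)\le\frac{2B_i}{w_i}.\qquad\square$$

**Proof of Theorem 1.** Write $\Theta=\bigcup_{m\ge1}\Theta_m$, where the sets $\Theta_m$ are nonempty, increasing and totally bounded. If $\Theta$ is totally bounded, take $\Theta_m=\Theta$. For $j\ge0$, let
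$$D_j(\theta)=\{k:\Delta_k(\theta)\ge\sigma2^{-j}\}.$$

The set $D_j(\theta)$ takes finitely many values. So there is a finite set $S_{m,j}$ such that each $\theta\in\Theta_m$ has a partner $\theta'\in S_{m,j}$ with
$$D_j(\theta')=D_j(\theta),\qquad d(\theta,\theta')\le T_m^{-2}.$$
Let $S$ be the union of these finite sets and the prescribed countable set.

Take as loss $(m,j)$ the number of pulls in $D_j(\theta)$ up to time $T_m$. Lemma 3 allows $B_{m,j}=137K4^j\log T_m$. By Fact 1, we may choose weights
$$w_{m,j}\ \propto\ \frac{2^m}{f(T_{m-1})(j+1)^2}.$$
Lemma 4 gives a prior under which, for every $\theta'\in S_{m,j}$, this loss has expectation at most $cK(j+1)^24^jf(T_{m-1})$. Here $c$ depends only on $f$.

Under any fixed policy, the laws of the first $T_m$ rounds under $\theta$ and its partner differ by at most $1/T_m$ in total variation. The loss is at most $T_m$. So the same bound, increased by 1, holds throughout $\Theta_m$.

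Given $T\ge2$, choose $m$ with $T_{m-1}\le T<T_m$. Then $\theta^*\in\Theta_m$ once $T\ge t_0(\theta^*)$. The smallest $j$ with $\sigma2^{-j}\le\delta$ gives (1).

For (2), let $N(\delta)$ be the left side of (1). For $0<\delta_0\le\sigma$,
$$\mathrm{Reg}(T)=\int_0^\infty N(\delta)\,d\delta\le\delta_0T+\int_{\delta_0}^\sigma N(\delta)\,d\delta+N(\sigma)\max_k\Delta_k.$$
Take $\delta_0=\sigma\min\{1,\sqrt{Kf(T)/T}\,\log T\}$. □

**Proof of Corollary 1.** Theorem 1 shows that statement 3 implies statements 1 and 2. For full support, require positive mass on every rational. Theorem 2 gives both converses. □

## C Proofs for TS-M

Rescale so that $\sigma=1$. Assume that some arm is sub-optimal, and let $\Delta$ be the smallest positive gap. Implied constants may depend on $K$, $\theta^*$, the schedule, and any constant fixed during the proof.

Let $A$ be the set of $\theta$ for which $a(\theta)$ is optimal under $\theta^*$. At time $t\ge K$, define vectors $x(\theta)$ and $\zeta$ by
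$$x_k(\theta)=\sqrt{n_k(t)}\,\big(\mu_k(\theta)-\mu_k(\theta^*)\big),\qquad\zeta_k=\sqrt{n_k(t)}\,\big(\hat\mu_k(t)-\mu_k(\theta^*)\big).$$
We write $\zeta(t)$ when the time matters. With $|\cdot|$ the Euclidean norm,
$$\pi_t(\theta)\propto\pi(\theta)\,e^{-\eta_t|x(\theta)-\zeta|^2/2}.$$
Throughout, $T$ is large and $\ell=\log T$.

**Lemma 5 (Prior mass).** *For $K\le t\le T$, there is a point $\theta^\circ\in A$ with $|x(\theta^\circ)|\le\sqrt K$ and*
$$\sum_\theta\pi(\theta)(1+|x(\theta)|)^{-2K}\le O(\ell^{2K})\,\pi(\theta^\circ).$$

*Proof.* Put $b=\max\{1,3/\Delta\}$, and let $i_k$ be the smallest integer with $2^{i_k}\ge b\sqrt{n_k(t)}$. Then $1+i_k=O(\ell)$.

Let $\theta^\circ$ represent the level-$i$ cell that contains $\theta^*$. Its $k$th mean differs from that of $\theta^*$ by less than $1/(b\sqrt{n_k})\le\Delta/3$. Hence $\theta^\circ\in A$ and $|x_k(\theta^\circ)|\le1$.

From any $\theta$, this cell is reached at level $i$ by an offset $v$ with
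$$1+|v_k|\le2+2^{i_k}|\mu_k(\theta)-\mu_k(\theta^*)|\le2b(1+|x(\theta)|).$$
So the jump kernel $Q$ satisfies $Q(\theta,\theta^\circ)\ge c\,\ell^{-2K}(1+|x(\theta)|)^{-2K}$ for a constant $c>0$. The construction of the prior gives $\pi\ge\frac12\pi Q$, which proves the claim. □

**Lemma 6 (Posterior mass).** *Let $K\le t\le T$, $|\zeta|^2\le4\ell$ and $0\le\rho=O(\sqrt\ell)$. If $|x(\theta)-\zeta|\ge\rho$ on a set $E$, then*
$$\pi_t(E)\le\pi_t(A)\exp\Big(\frac{\eta_t}2\big(|\zeta|^2-\rho^2\big)+O(\sqrt\ell)\Big).$$

*Proof.* For $\theta\in E$, write $|x-\zeta|=\rho+s$ with $s\ge0$. Then
$$1+|x|\le(1+|\zeta|)(1+\rho)(1+s),\qquad|x-\zeta|^2\ge\rho^2+s^2.$$
Since $\eta_t\ge\eta_K>0$, the function $(1+s)^{2K}e^{-\eta_ts^2/2}$ is uniformly bounded. Therefore
$$e^{-\eta_t|x-\zeta|^2/2}\le O(\ell^{2K})\,e^{-\eta_t\rho^2/2}(1+|x|)^{-2K}.$$
By Lemma 5, the unnormalized mass of $E$ is at most $O(\ell^{4K})\,e^{-\eta_t\rho^2/2}\pi(\theta^\circ)$. The unnormalized mass of $A$ is at least $\pi(\theta^\circ)\,e^{-\eta_t(|\zeta|+\sqrt K)^2/2}$. Dividing gives the result. □

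**Lemma 7 (Noise).** *Uniformly in $\gamma\in(0,2]$,*
$$\Pr\Big(\max_{K\le t\le T}|\zeta(t)|^2>2\gamma\ell\Big)\le e^{-\gamma\ell+O(\sqrt\ell)}.$$

*Proof.* Let $Y_{k,n}$ be the centred sum of the first $n$ rewards of arm $k$, and put $X_k=\max_{n\le T}Y_{k,n}^2/(2n)$. The $X_k$ are independent, and $|\zeta(t)|^2/2\le\sum_kX_k$.

Put $\beta=1+\ell^{-1/2}$, and split $[1,T]$ into $N=O(\ell^{3/2})$ blocks $[\beta^j,\beta^{j+1})$. The sub-Gaussian maximal inequality on each block gives $\Pr(X_k\ge s)\le2Ne^{-s/\beta}$. Integrating,
$$\mathbb E\,e^{X_k/\beta^2}\le1+\frac{2N}{\beta-1}=O(\ell^2).$$
By Markov's inequality, the required probability is at most $O(\ell^{2K})e^{-\gamma\ell/\beta^2}$. Finally, $\beta^{-2}\ge1-2\ell^{-1/2}$. □

**Proof of Theorem 3.**

*Step 1: the optimal arms receive enough pulls.* Let $n_*(T)$ count the pulls of optimal arms. Take $\gamma=1+\frac12\ell^{-1/4}$. By Lemma 7, the event
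$$\mathcal G_T=\{|\zeta(t)|^2\le2\gamma\ell\text{ for all }K\le t\le T\}$$
fails with probability at most $T^{-1}\exp(-\frac12\ell^{3/4}+O(\sqrt\ell))$. This is summable over $T$.

For $t\le T$ we have $\eta_t\gamma\le1-\frac12\ell^{-1/4}$. On $\mathcal G_T$, Lemma 6 with $E=\Theta$ and $\rho=0$ gives
$$\pi_t(A)\ge T^{-1}\exp\big(\tfrac12\ell^{3/4}-O(\sqrt\ell)\big)\ge8\ell^2/T.$$

Since $1-e^{-1}\ge\frac12$, the process
$$\exp\Big(\sum_{s=K}^{t-1}\big(\tfrac12\pi_s(A)-\mathbb 1\{\theta_{s+1}\in A\}\big)\Big)$$
is a supermartingale. For $T\ge2K$, Markov's inequality then gives $\Pr(\mathcal G_T,\ n_*(T)<\ell^2)\le e^{-\ell^2}$. Consequently, the events
$$\mathcal H_t=\{|\zeta(t)|^2\le4\log t,\ n_*(t)\ge\log^2t\}$$
satisfy $\sum_t\Pr(\mathcal H_t^c)<\infty$.

*Step 2: non-competitive arms.* Choose $D>4$ with $\eta_K((\sqrt D-2)^2-4)\ge6$. Apply Lemma 6 with $T=t$ and $\rho=(\sqrt D-2)\sqrt{\log t}$. For large $t$, on $\mathcal H_t$,
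$$\pi_t\big(\{\theta:|x(\theta)|^2\ge D\log t\}\big)\le t^{-2}.\tag{7}$$

Fix a sub-optimal arm $k$ and $\epsilon\in(0,\Delta_k)$. Let
$$V=\{\theta:|\mu_j(\theta)-\mu_j(\theta^*)|\ge\epsilon\text{ for every optimal arm }j\}.$$
On $\mathcal H_t$, each $\theta\in V$ has $|x(\theta)|^2\ge\epsilon^2\log^2t$. By (7) and Step 1, the expected total number of samples in $V$ is finite.

If $k$ is non-competitive, then for small $\epsilon$ every parameter that selects $k$ lies in $V$. This proves that its expected number of pulls is bounded.

*Step 3: competitive arms.* Now suppose that $\Gamma=\Gamma_k(\epsilon)$ is finite. It is positive because $\epsilon<\Delta_k$. On $E=\{\theta:a(\theta)=k\}\setminus V$, we have $|x(\theta)|^2\ge n_k(t)\Gamma^2$.

Fix $\kappa>1/\eta$, and split the rounds $t+1\le T$ with $\theta_{t+1}\in E$ into three groups.

- At most $2\kappa\ell/\Gamma^2+1$ of them have $n_k(t)<2\kappa\ell/\Gamma^2$.
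- Those with $n_k(t)\ge D\ell/\Gamma^2$ have expected number $O(1)$, by (7) and Step 1.
- The remaining, intermediate rounds number at most $D\ell/\Gamma^2+1$.

We show that the expected number of intermediate rounds is $o(\ell)$. Choose $\gamma'\in(0,2]$ with $\eta(\kappa-2\sqrt{\kappa\gamma'})>1$. By Lemma 7, $\max_{t\le T}|\zeta(t)|^2>2\gamma'\ell$ has probability $o(1)$, so this event contributes $o(\ell)$.

Next consider a time $t<T$ with $|\zeta(t)|^2\le2\gamma'\ell$ and $n_k(t)\ge2\kappa\ell/\Gamma^2$. Since $t\ge n_k(t)$, we have $\eta_t=\eta-o(1)$ uniformly over such times. Lemma 6 with $\rho=\sqrt{2\ell}(\sqrt\kappa-\sqrt{\gamma'})$ gives
$$\pi_t(E)\le\exp\big(-\eta_t(\kappa-2\sqrt{\kappa\gamma'})\ell+O(\sqrt\ell)\big)=o(1/T).$$
These times together contribute $o(1)$ in expectation.

It follows that
$$\limsup_{T\to\infty}\frac{\mathbb E[n_k(T)]}{\log T}\le\frac{2\kappa}{\Gamma_k(\epsilon)^2}.$$
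Let $\kappa\downarrow1/\eta$ and $\epsilon\downarrow0$, and restore $\sigma$. At most $C-1$ sub-optimal arms are competitive, which gives the regret bound. □
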